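# Learning Optimal Commitments against Attackers Who Strike Several Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning an optimal commitment from best responses takes exponentially many samples in general Stackelberg games, but only polynomially many in security games where one target is attacked. We ask for which attackers this advantage survives when an attack is a *set* of targets. The answer is governed by the exchange number $\kappa$, the largest number of targets that the attacker abandons when moving between adjacent attacks. Let there be $n$ targets with $L$-bit utilities. If $\kappa=1$, that is, if the attacks form a generalized matroid, then $O(n(L+\log n))$ samples identify an exactly optimal commitment, however many attacks there are. Every other attack family requires $2^{\Omega(\kappa L)}$ samples once one of its targets is given enough alternatives, and $(n2^L)^{O(\kappa)}$ samples always suffice. We also show that the single-target game itself requires exponentially many samples if schedules are not closed under subsets.

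## Introduction

Stackelberg games are the standard model for randomized security planning (Tambe 2011). A defender commits to a mixed strategy, an attacker best responds, and the best commitment can be found by linear programming (Conitzer and Sandholm 2006). Since the attacker's utilities are usually unknown, Letchford, Conitzer, and Munagala (2009) proposed learning the commitment from observed responses.

Peng et al. (2019) found a sharp contrast within this problem. In a general game, an undiscovered action may hide near any of exponentially many extreme points, and the learner has to visit them all. In a security game, their procedure SECURITY-SEARCH replaces this exhaustive search by a single sample.

Their argument uses two features of the model: exactly one target is attacked, and the defender can withdraw coverage at will. However, an attacker may place several snares, hit one site in each district, or pass a checkpoint on the way to a target. Such games still have only $2n$ unknown numbers, but they may have exponentially many attacks. This paper asks: *for which sets of possible attacks can the exhaustive search be avoided?*

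### Our Contributions

For one attacked target, Peng et al. (2019) use $O(n^3L)$ samples and prove a lower bound of $\tilde\Omega(nL)$. Haghtalab et al. (2022) reduce the dependence on $n$ to nearly linear. We are not aware of an earlier polynomial bound even for an attacker who strikes any $r$ targets, with $r$ part of the input. We prove the following.

- If the attacks form a generalized matroid, a deterministic algorithm, MERGE-SEARCH, finds all feasible regions and an optimal commitment with $O(n(L+\log n))$ samples (Theorem 5). Up to logarithmic factors, these attackers cost no more to learn than a single-target attacker.
- No other family is tractable in the same way. Any family with $\kappa\ge2$ requires $2^{(\kappa-1)L/5}$ samples after one target is cloned (Theorem 14). This is tight up to a constant factor in the exponent (Theorem 3), and it classifies all classes of attackers that are closed under cloning (Corollary 16).
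- Subset closure is also essential. Without it, single-target games with one resource require $2^{\Omega(n)}$ samples for $L=\Theta(n)$ (Theorem 17).

As in Peng et al. (2019), we count samples and do not bound running time. With several attacked targets, finding the optimal commitment is NP-hard even for known utilities (Korzhyk, Conitzer, and Parr 2011).

### Related Work

The closest work is Peng et al. (2019). We borrow their alternation between finding separating hyperplanes and testing for hidden actions, and their idea of hiding an action in one of many disjoint corners. Blum, Haghtalab, and Procaccia (2014) gave the first polynomial bound for security games. The algorithm of Haghtalab et al. (2022) also handles nonlinear utilities. It relies on the fact that some optimal commitment minimizes the attacker's utility, which can fail when several targets are attacked. Algorithms for general games (Letchford, Conitzer, and Munagala 2009; Bacchiocchi et al. 2024) treat each attack as a separate action, so their bounds are exponential here.

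Multi-target attackers with known utilities are studied by Korzhyk, Conitzer, and Parr (2011), Wang and Shroff (2017) and, in an online setting, Chen et al. (2026). Borrero, Prokopyev, and Sauré (2019) study learning in interdiction problems, where the players' objectives are opposed.

Our problem also resembles learning from demand queries (Zhang and Conitzer 2020; Goldberg, Lock, and Marmolejo-Cossío 2020). There, prices can be set freely and share a currency. Here, coverage is scarce and acts on each target at an unknown rate. Classifying agents by the directions in which their choices change is the idea behind the demand types of Baldwin and Klemperer (2019). Our classification is similar in spirit to the maximal-domain theorem for gross substitutes of Gul and Stacchetti (1999).

## Preliminary

**Stackelberg Security Games** There is a set $T$ of $n$ targets. Each of the defender's resources is assigned to a *schedule*, a set of targets that it covers. Except in Theorem 17, the schedules of each resource are closed under subsets, and every target can be covered. The polytope $\mathcal P\subseteq[0,1]^T$ of implementable coverage vectors is therefore full-dimensional and downward closed.

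The attacker chooses an *attack* $S$ from a nonempty family $\mathcal F\subseteq 2^T$ and receives $\sum_{t\in S}w_t(p)$, where
$$w_t(p)=p_tU^a_c(t)+(1-p_t)U^a_u(t)$$
is the *value* of $t$ under coverage $p$. The defender's utility is defined in the same way from $U^d_c\ge U^d_u$. The classical game has $\mathcal F=\{\{t\}:t\in T\}$.

The *feasible region* $\mathcal P_S$ is the set of $p\in\mathcal P$ at which $S$ is a best response. An optimal commitment maximizes the defender's utility over all $S$ and $p\in\mathcal P_S$.

**Definition 1 (Exchange number).** *Two attacks are adjacent if their indicator vectors span an edge of $\mathrm{conv}\{\chi_S:S\in\mathcal F\}$, that is, if they are the only maximizers of some additive weight. The exchange number $\kappa$ of $\mathcal F$ is the least positive integer such that $|S\setminus S'|\le\kappa$ for all adjacent $S,S'$.*

**Response Oracle** The defender knows everything except $U^a_c$ and $U^a_u$. A *sample* submits some $p\in\mathcal P$ and returns a best response. We make two assumptions.

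- The attacker's utilities are *admissible*: they are integers with $-2^L\le U_c^a(t)<U_u^a(t)\le 2^L$.
- Every nonempty feasible region has positive volume.

Our upper bounds allow the oracle to break ties arbitrarily. Our lower bounds hold even if it returns all best responses.

A *move* is a nonzero vector $d\in\{0,\pm1\}^T$ with at most $\kappa$ entries of each sign. A *comparison* is a function $p\mapsto d\cdot w(p)$, for some move $d$ and some admissible utilities. The number of comparisons is at most
$$M=\big((n+1)2^{2L+2}\big)^{2\kappa}.$$
An interior point of $\mathcal P$ is *generic* if no comparison vanishes there. The generic points form finitely many open convex *cells*.

At a generic point $p$ the best response $f(p)$ is unique, since otherwise the face of best responses would contain an edge. Thus $f$ is constant on each cell. By the second assumption, $\mathcal P_S$ is the closure of the union of the cells where $f=S$. It therefore suffices to learn $f$ on every cell, after which linear programming gives an optimal commitment.

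**Previous Results** Add dummy elements $Z=\{z_1,\dots,z_n\}$, whose values are always $0$, and let $E=T\cup Z$. The following characterization of *generalized matroids* (Tardos 1985) is known. The appendix contains a proof.

**Lemma 2.** *We have $\kappa=1$ if and only if the sets $S\cup Y$ with $S\in\mathcal F$, $Y\subseteq Z$ and $|S|+|Y|=n$ are the bases of a matroid on $E$.*

We write $\mathrm{rk}$ for its rank function, which is submodular, and $\bar S=S\cup\{z_1,\dots,z_{n-|S|}\}$. We use two standard facts (Oxley 2011; Brualdi 1969).

- *Greedy property.* Let $E_\mu$ be the set of elements of weight above $\mu$. A base $B$ has maximum weight if and only if $|B\cap E_\mu|=\mathrm{rk}(E_\mu)$ for every $\mu$. Applied to a minor, this shows that a heaviest base among those with a prescribed part outside a given set also maximizes each $|B\cap E_\mu|$ among them.
- *Symmetric exchange.* For bases $B,B'$ and $e\in B\setminus B'$, there is $e'\in B'\setminus B$ such that $B-e+e'$ and $B'-e'+e$ are bases.

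## Learning Security Game Strategies

We begin with a simple bound for every family, which will be the benchmark for our hardness results.

**Theorem 3.** *For every attack family, $M=(n2^L)^{O(\kappa)}$ samples identify all feasible regions.*

*Proof.* While two admissible utility functions fit all the answers so far but disagree at a generic point $p$, sample $p$. The answer $S$ is not optimal for one of them, say $w'$. Hence some edge leaving $\chi_S$ has a direction $d$ with $d\cdot w'(p)>0$. From now on, no utility function that fits the answers has $d\cdot w'$ as its comparison for $d$. Each sample thus eliminates one of at most $M$ pairs of a move and a comparison. When the process stops, all surviving utility functions have the correct $f$. □

In the rest of this section $\kappa=1$. At a generic point, the values of the targets are then distinct and nonzero.

MERGE-SEARCH keeps the targets in blocks, within which it can compare values. It predicts the attacker's behavior as if the blocks did not interact. A wrong prediction leads to a hyperplane that joins two blocks or locates the zero of one, which can happen only $O(n)$ times. The main difficulty is to avoid checking all the predictions again after each such event.

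**Test points** Choose a point in each cell, and a generic point $o$ that is smaller than all of them in every coordinate. For $A\subseteq T$, let $p^A$ agree with $p$ on $A$ and with $o$ elsewhere. By downward closure, $p^A$ is interior to $\mathcal P$ for each chosen $p$.

We perturb the chosen points so that every $p^A$ is generic. This is possible because a comparison evaluated at $p^A$ is an affine function of $p$ that is nonzero at $p=o$. Let $G$ be the set of all the points $p^A$, and let $G_A=\{p^A:p\in G\}\subseteq G$. The set $G$ is finite, meets every cell, and is constructed without samples. Let $S_0=f(o)$.

**Blocks** The algorithm maintains a partition of $T$ into *blocks*. For each block $A$ it knows the functions $\alpha+\beta w_t$, $t\in A$, for some unknown $\alpha$ and $\beta>0$ that depend only on $A$. Some blocks are marked *anchored*, and these have $\alpha=0$. Initially each target $t$ is an unanchored block with the known function $-p_t$.

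Let $A^+=A\cup Z$ if $A$ is anchored, and $A^+=A$ otherwise. Define
$$\mathcal F_A=\{S\in\mathcal F:\ \bar S\setminus A^+=\bar S_0\setminus A^+\}.$$
These attacks agree with $S_0$ outside $A$ and, if $A$ is unanchored, have size $|S_0|$. Let $f_A(p)$ be the best attack in $\mathcal F_A$ at $p\in G$. It is unique by symmetric exchange, depends only on $p^A$, and can be computed from the known functions. The *prediction* is
$$\hat f(p)=\bigcup_{\text{blocks }A}\big(f_A(p)\cap A\big).$$
For $p\in G_A$ we have $\hat f(p)=f_A(p)$. We call $\hat f$ *valid* if $\hat f(p)\in\mathcal F$ for all $p\in G$.

**Definition 4 (Probes).** *A probe of a block $A$ is a pair $(p,j)$, where $p\in G_A$, and $j\in A^+$ is a target or the last dummy of the base $B=\overline{f_A(p)}$. Its level is $w_j(p)$. It exposes an element $k\notin A^+\cup B$ if $B-j+k$ is a base.*

The defender can order the probes of a block by level. An exposed element $k$ has value $w_k(o)$ throughout $G_A$.

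The algorithm runs in phases, in the manner of Borůvka's spanning tree algorithm. A set $Q$ of *seeds* marks the blocks that still need checking. The subroutine FIND-WALL is given in Claim 6.

**Algorithm 1** MERGE-SEARCH

```
 1: Sample o. Make every target an unanchored block. Q ← T.
 2: while Q ≠ ∅ do                                    ▷ one phase
 3:     K_s ← ∅ for every s ∈ Q.
 4:     loop
 5:         if the prediction at some p ∈ G is not in F then LINK(p).
 6:         else if some block A has exactly one seed s, and has a
                 probe that exposes an element outside K_s then
 7:             Take such a probe (p, j) of A of lowest level. Sample p.
 8:             if f(p) = f_A(p) then                 ▷ the probe passes
 9:                 Add all elements exposed by (p, j) to K_s.
10:             else LINK(p).
11:         else exit the loop.
12:     Q ← one seed from each block that has at least two seeds.
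13: return the prediction.
```

**Algorithm 2** LINK

```
Require: a point p ∈ G at which the prediction is wrong.
 1: Sample p. Choose a block A with f(p) ∩ A ≠ f_A(p) ∩ A. Sample p^A.
 2: if f(p^A) ∩ A ≠ f(p) ∩ A then
 3:     FIND-WALL(p^A, p, {S ∈ F : S ∩ A = f(p^A) ∩ A}).
 4: else FIND-WALL(o, p^A, F_A).
 5: If the hyperplane found is w_j = w_k, merge the blocks of j and k.
    The merged block is anchored if either part was.
 6: If it is w_j = 0, anchor the block of j.
```

**Theorem 5.** *If $\mathcal F$ is a generalized matroid, MERGE-SEARCH identifies all feasible regions, and hence an optimal commitment, with $O(n(L+\log n))$ samples.*

The first two claims deal with wrong predictions.

**Claim 6 (FIND-WALL).** *Let $p,p'$ be generic, and let $\mathcal B\subseteq\mathcal F$ contain $f(p)$ but not $f(p')$, both responses being known. With $\lceil\log_2M\rceil$ samples we can find $S\in\mathcal B$ and $S'\in\mathcal F\setminus\mathcal B$ such that $d=\chi_{S'}-\chi_S$ is a move, together with the hyperplane $\{d\cdot w=0\}$. Moreover, $d_t\ne0$ for some $t$ with $p_t\ne p'_t$.*

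*Proof.* Perturb $p'$ within its cell so that no point of the segment from $p$ to $p'$ lies on two distinct zero sets of comparisons. These hyperplanes cut the segment into at most $M+1$ intervals. Binary search finds consecutive intervals with responses $S\in\mathcal B$ and $S'\notin\mathcal B$. Let $x$ be the point between them, and $H$ the hyperplane through $x$.

Both $S$ and $S'$ lie in the face of best responses at $x$. Each edge direction $d$ of that face is a move with $d\cdot w(x)=0$, so $\{d\cdot w=0\}=H$. The gradient of $d\cdot w$ has the sign pattern of $-d$, so $H$ determines $d$ up to sign. All edges of the face are therefore parallel, and the face is the segment from $\chi_S$ to $\chi_{S'}$. The last assertion holds because $H$ separates the cells of $p$ and $p'$. □

**Claim 7.** *Each call of LINK merges two distinct blocks or anchors an unanchored block, and the known functions can be updated accordingly. There are at most $2n-1$ calls.*

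*Proof.* In line 3, the move found has a nonzero entry in $A$, because it leaves $\mathcal B$. It has one outside $A$, because $p$ and $p^A$ agree on $A$. So the hyperplane is $w_j=w_k$ with $j\in A$ and $k\notin A$.

In line 4, we have $f(p^A)\ne f_A(p^A)$, so $f(p^A)\notin\mathcal F_A$, while $f(o)\in\mathcal F_A$. The move found has a nonzero entry $j\in A$, because $o$ and $p^A$ agree elsewhere. It also leaves $\mathcal F_A$. So either it has a nonzero entry outside $A$, or $A$ is unanchored and the hyperplane is $w_j=0$.

On a hyperplane $w_j=w_k$, the common value ranges over all reals. We can therefore read off the affine map between the scales of the two blocks. We convert one scale to the other, keeping an anchored scale if there is one. On a hyperplane $w_j=0$, the known function $\alpha+\beta w_j$ equals $\alpha$, which we subtract.

The number of blocks plus the number of unanchored blocks starts at $2n$, stays positive, and falls with each call. □

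To see what survives a merge, we measure correctness one level at a time. For real $\mu$, let
$$E_\mu(p)=\{e\in E:w_e(p)>\mu\},\qquad \nu_\mu(S,p)=|\bar S\cap E_\mu(p)|.$$
A block $A$ is *correct at level $\mu$* if $\nu_\mu(f_A(p),p)=\mathrm{rk}\,E_\mu(p)$ for all $p\in G_A$.

**Claim 8.** *Suppose that $\hat f$ is valid, and let $U$ be a union of blocks that are each correct at level $\mu$.*

*(a) $\nu_\mu(\hat f(p),p)=\mathrm{rk}\,E_\mu(p)$ for every $p\in G_U$.*

*(b) If $U$ is a block at any later time, it is then correct at level $\mu$.*

*Proof.* Fix $p\in G_U$. Let $X=E_\mu(o)$ and, for each block $A\subseteq U$, let $D_A=X\setminus E_\mu(p^A)\subseteq A$. Since $p\ge o$, we have $E_\mu(p^A)=X\setminus D_A$ and $E_\mu(p)=X\setminus\bigcup_A D_A$. The sets $D_A$ are disjoint, so submodularity gives
$$\mathrm{rk}\,X-\mathrm{rk}\,E_\mu(p)\ \ge\ \sum_{A\subseteq U}\big(\mathrm{rk}\,X-\mathrm{rk}\,E_\mu(p^A)\big).\tag{1}$$
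On the other hand,
$$\nu_\mu(S,p)=n\,\mathbf 1[0>\mu]+\sum_{t\in S}\big(\mathbf 1[w_t(p)>\mu]-\mathbf 1[0>\mu]\big)$$
is additive over targets. Hence
$$\nu_\mu(S_0,o)-\nu_\mu(\hat f(p),p)=\sum_{A\subseteq U}\big(\nu_\mu(S_0,o)-\nu_\mu(f_A(p),p^A)\big).\tag{2}$$
The greedy property gives $\nu_\mu(S_0,o)=\mathrm{rk}\,X$. The blocks are correct, so the right sides of (1) and (2) are equal. Thus $\nu_\mu(\hat f(p),p)\ge\mathrm{rk}\,E_\mu(p)$. Equality holds because $\overline{\hat f(p)}$ is a base. This proves (a).

For (b), the present $\hat f(p)$ agrees with $S_0$ outside $U$. If $U$ is unanchored at the later time, none of its parts is anchored now, so $|\hat f(p)|=|S_0|$. Thus $\hat f(p)$ belongs to the later family $\mathcal F_U$. By the greedy property, $f_U(p)$ maximizes $\nu_\mu(\cdot,p)$ over that family, so it also attains the rank. □

**Claim 9.** *Let $A$ be a block.*

*(a) If a probe $(p,j)$ of level $\lambda$ exposes some $k$ with $w_k(o)>\lambda$, then $f(p)\ne f_A(p)$, and $A$ is not correct at level $\lambda$.*

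*(b) If $A$ is not correct at level $\mu$, then some probe of level $\lambda\le\mu$ exposes some $k$ with $w_k(o)>\lambda$.*

*Proof.* For (a), exchanging $j$ for $k$ gives a heavier base with more elements above $\lambda$.

For (b), let $p\in G_A$ witness the failure, and put $B=\overline{f_A(p)}$ and $B^*=\overline{f(p)}$. The dummies in any two sets of the form $\bar S$ are nested, so a symmetric exchange between such sets never swaps two dummies.

We first show that $\bar S_0\setminus A\subseteq B^*$. Otherwise take $e\in\bar S_0\setminus B^*$ outside $A$, and its exchange partner $e'\in B^*\setminus\bar S_0$. Since $\bar S_0$ is optimal at $o$ and $B^*$ is optimal at $p\ge o$,
$$w_e(o)\ge w_{e'}(o)\ge w_{e'}(p)\ge w_e(p)=w_e(o).$$
This gives a tie at the generic point $o$, a contradiction. As $B$ agrees with $\bar S_0$ outside $A^+$, it follows that $B\setminus B^*\subseteq A^+$.

The base $B$ has fewer elements above $\mu$ than $B^*$. So some $j\in B\setminus B^*$ has $w_j(p)\le\mu$. If $j$ is a dummy, take it to be the last dummy of $B$. Let $k\in B^*\setminus B$ be its exchange partner. By the optimality of $B^*$ and genericity, $w_k(p)>w_j(p)$. If $k\in A^+$, then $B-j+k$ gives a better member of $\mathcal F_A$ than $f_A(p)$, which is impossible. Hence $(p,j)$ exposes $k$, and $w_k(o)=w_k(p)>w_j(p)$. □

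**Claim 10.** *Whenever Algorithm 1 reaches line 6, the following hold.*

*(i) A block without seeds is correct at every level.*

*(ii) A block whose only seed is $s$ is correct at every level below $w_k(o)$, for each $k\in K_s$.*

*Moreover, at the end of a phase every block with at most one seed is correct at every level.*

*Proof.* We first draw a consequence of (ii). Let $A$ have the single seed $s$. Let $\lambda^*$ be the lowest level of a probe of $A$ that exposes an element outside $K_s$, with $\lambda^*=\infty$ if there is none. Then
$$A\text{ is correct at every level }\mu<\lambda^*.\tag{3}$$
Otherwise Claim 9(b) gives a probe of level $\lambda<\lambda^*$ that exposes some $k$ with $w_k(o)>\lambda$. By the definition of $\lambda^*$, we have $k\in K_s$. Then (ii) says that $A$ is correct at level $\lambda$, contradicting Claim 9(a).

At the end of a phase, $\lambda^*=\infty$ for each block with one seed. So the last assertion follows from (i) and (ii).

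We prove (i) and (ii) by induction over the visits to line 6, at each of which $\hat f$ is valid. At the first visit both are vacuous. Between two visits there are three possibilities.

- *A probe passes.* Its level is $\lambda^*$. By Claim 9(a), every element added to $K_s$ has $w_k(o)\le\lambda^*$, so (3) gives (ii).
- *LINK is called one or more times.* A new block without seeds is a union of old blocks without seeds. A new block with the single seed $s$ is the union of the old block of $s$ and old blocks without seeds. Claim 8(b), applied at the earlier visit, gives (i) and (ii).
- *A new phase starts.* The blocks now without seeds had at most one seed, so (i) holds. The sets $K_s$ are empty, so (ii) holds. □

**Claim 11.** *At most $2n$ probes pass in each phase.*

*Proof.* Fix a seed $s$, and let $(p_1,j_1),\dots,(p_r,j_r)$ be its passed probes in the phase, in order. Let $B_1,\dots,B_r$ be their bases, and let $A$ be the block of $s$ at the last probe. Let $H_i$ be the closure of $B_i-j_i$ in the matroid, and let $k_i$ be an element newly added to $K_s$ by probe $i$. Then $k_i\notin H_i$.

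Now let $h<i$. Blocks only grow and stay anchored, so $k_i$ was also outside the set $A^+$ of the time of probe $h$. Outside their respective sets $A^+$, both $B_h$ and $B_i$ agree with $\bar S_0$, so $k_i\notin B_h$. Probe $h$ did not expose $k_i$, and therefore $k_i\in H_h$. The flats $E,\ H_1,\ H_1\cap H_2,\dots$ thus decrease strictly, which gives $\mathrm{rk}\bigcap_iH_i\le n-r$.

The targets of each $B_i$ include $S_0\setminus A$ and lie in $(S_0\setminus A)\cup A$. So every $B_i-j_i$ contains $S_0\setminus A$ and all dummies of index at most $n-|S_0\setminus A|-|A|-1$. These elements form an independent set of size at least $n-|A|-1$. Hence $r\le|A|+1\le2|A|$.

Blocks from different times are nested or disjoint, and $A$ contains no seed other than $s$. The sets $A$ of different seeds are therefore disjoint, and the claim follows by summing. □

*Proof of Theorem 5.* The number of seeds at least halves in each phase, so there are at most $1+\log_2n$ phases. Every iteration of the inner loop calls LINK, passes a probe, or ends a phase. By Claims 6, 7 and 11, the algorithm stops after at most
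$$1+(2n-1)\big(3+\lceil\log_2M\rceil\big)+2n(1+\log_2n)=O(n(L+\log n))$$
samples.

At the end of the last phase, $\hat f$ is valid and every block has at most one seed. By Claim 10, all blocks are correct at all levels. Claim 8(a) with $U=T$ and the greedy property give $\hat f=f$ on $G$, which meets every cell. □

**Corollary 12.** *For arbitrary subset-closed schedules, $O(n(L+\log n))$ samples suffice against an attacker who strikes exactly $r$ targets, at most $r$ targets, a prescribed number in each of several disjoint districts, or a base or independent set of any known matroid.*

The counting argument of Peng et al. (2019) shows that Theorem 5 is tight up to logarithmic factors. Take single-target attacks, $\mathcal P=[0,1]^T$, $U_u^a(1)=0$, $U_u^a(t)\in\{0,\dots,2^L-1\}$ for $t\neq1$, and $U_c^a=U_u^a-2^L$. The region of target 1 determines all these numbers, and each sample has at most $n$ outcomes. A deterministic algorithm therefore needs $(n-1)L/\log_2n$ samples to identify the regions.

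## Hardness Results

We now show that generalized matroids are the limit of efficient learning. A fixed family has a fixed number of targets, so we need a way to enlarge it without changing its structure.

**Definition 13 (Cloning).** *Cloning a target $t$ replaces it by a group of targets, each with its own coverage and utilities. An attack that contained $t$ now contains exactly one member of the group, chosen by the attacker.*

The classical game is obtained by cloning the only target of $\{\{t\}\}$. In a network, cloning adds parallel edges.

Cloning does not increase $\kappa$. Suppose that a weight has exactly two maximizers in the cloned family, and give $t$ the largest weight of its clones. If the maximizers come from one original attack, they differ by one swap. Otherwise their originals are adjacent, and they use the same clone if both use one.

When $\kappa\ge2$, some change of attack abandons several targets at once. Whether it happens depends on a weighted sum of their coverages, with unknown weights. We use clones to make the defender's trade-off between these targets follow a paraboloid, and hide the desirable attack in one of its many small caps.

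**Theorem 14.** *Let $\mathcal F_0$ be a family on $n_0$ targets with exchange number $\kappa\ge2$, and let $L$ be sufficiently large. There is a collection of games, differing only in the attacker's admissible utilities, with the following properties.*

- *The attack family is obtained from $\mathcal F_0$ by cloning one target, and $n=n_0+\Theta(\kappa L)$.*
- *The defender has one resource, subset-closed schedules of size at most 7, and utility in $[-2,0]$.*
- *For any randomized algorithm that takes at most $2^{(\kappa-1)L/5}$ samples, there is a game in which, with probability at least $1/2$, its commitment is worse than the optimum by at least 1.*

We first build the paraboloid. Let $m=\kappa-1$, $\ell=\lceil L/5\rceil+3$, and
$$N=2^\ell,\quad R=8m(\ell+1),\quad \delta=\frac1{16N^2},\quad C=480m^2R^2N^2,$$
$$\Xi=\left\{\tfrac12+\tfrac1N,\ \tfrac12+\tfrac2N,\ \dots,\ 1\right\}^m.$$
Take variables $g_{i,s},h_{i,s}\in[0,1]$ for $1\le i\le m$ and $0\le s\le\ell$, and write $\bar v=1-v$. For all $i$ and all $s\ge1$, consider
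$$2g_{i,s-1}+\bar g_{i,s}\ge1,\qquad 2\bar g_{i,s-1}+\bar g_{i,s}\ge1,\qquad 4\bar h_{i,s-1}+g_{i,s}+h_{i,s}\ge4,\qquad \bar h_{i,\ell}\ge1.\tag{4}$$
This is a form of the sawtooth approximation of a parabola (Yarotsky 2017; Beach, Hildebrand, and Huchette 2022).

We turn (4) into a covering problem. Each variable $v$ has eight *tokens* $v^1,\dots,v^4,\bar v^1,\dots,\bar v^4$, so there are $2R$ tokens in all. A *constraint* $c$ consists of a set $V_c$ of tokens and a demand $\rho_c$. There are two kinds.

- For every variable $v$ and all $a,b\in\{1,\dots,4\}$, the set $\{v^a,\bar v^b\}$ has demand 1.
- Each inequality in (4) gives a constraint whose demand is its right side. A literal with coefficient $r$ contributes its first $r$ tokens.

Also let $V_0=\{h^1_{i,0}:1\le i\le m\}$ and $V_i=\{g^1_{i,0}\}$ for $1\le i\le m$. Each token lies in at most seven of all these sets.

Consider a vector $X$ with entries $X_0,\dots,X_m$ and one entry $X_c$ per constraint. Call it *attainable* if there is a nonnegative mass $y$ on the tokens, of total at most $R$, such that
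$$X_c\le y(V_c),\qquad X_0\le y(V_0),\qquad X_i\le\max\{y(g^1_{i,0}),\,1-y(\bar g^1_{i,0})\}\quad(1\le i\le m).$$
The second term of the maximum is needed only for Theorem 17. For $\xi\in\Xi$, define
$$\Phi_\xi(X)=\min\Big\{X_0,\ \min_c\big[m+C(X_c-\rho_c)\big]\Big\}+\sum_{i=1}^m\big[(2\xi_i-1)X_i-\xi_i^2\big]+\delta.$$

**Lemma 15.** *(a) For each $\xi\in\Xi$, some mass $y$ of total $R$ meets all demands and has $y(g^1_{i,0})=1-y(\bar g^1_{i,0})=\xi_i$ for all $i$, and the vector with entries $X_e=y(V_e)$ satisfies $\Phi_\xi(X)=\delta$.*

*(b) An attainable $X$ satisfies $\Phi_\xi(X)\ge0$ for at most one $\xi\in\Xi$.*

*Proof.* Let $\pi(u)=u(1-u)$ and $\tau(u)=\min\{2u,2-2u\}$. On $[0,1]$, the function $u+\pi(u)=1-(1-u)^2$ is increasing and 2-Lipschitz, and
$$\tau(u)+\pi(\tau(u))=4\pi(u).\tag{5}$$

(a) Set $g_{i,0}=\xi_i$, $g_{i,s}=\tau(g_{i,s-1})$ and $h_{i,s}=\pi(g_{i,s})$. Since $g_{i,s}$ is a multiple of $2^{s-\ell}$, we have $h_{i,\ell}=0$. Together with (5), this gives (4). Give each token the value of its literal. All demands are met and $X_0=\sum_i\pi(\xi_i)<m$. So the minimum in $\Phi_\xi$ is $X_0$, which cancels the sum.

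(b) Fix a mass $y$ that witnesses attainability, and give each variable the value $v=\min\{1,\max_ay(v^a)\}$. These values do not depend on $\xi$.

Suppose that $\Phi_\xi(X)\ge0$. Since $X_i\le R$, each constraint has $C(X_c-\rho_c)\ge-m-mR-1\ge-3mR$. So $y$ meets every demand up to $\eta=3mR/C$.

Any pair $\{v^a,\bar v^b\}$ is part of a partition of the tokens into $R$ pairs of this form. Hence
$$y(v^a)+y(\bar v^b)\le R-(R-1)(1-\eta)\le1+R\eta.$$
It follows that the mass of each token exceeds the value of its literal by at most $R\eta$. A constraint has at most six tokens, so (4) holds up to $\epsilon=7R\eta$:
$$g_{i,s}\le\tau(g_{i,s-1})+\epsilon,\qquad 4h_{i,s-1}\le g_{i,s}+h_{i,s}+\epsilon,\qquad h_{i,\ell}\le\epsilon.$$

We claim that $h_{i,s}\le\pi(g_{i,s})+\epsilon$ for all $s$. This holds for $s=\ell$. If it holds for $s\ge1$, then (5) and the Lipschitz bound give
$$4h_{i,s-1}\le g_{i,s}+\pi(g_{i,s})+2\epsilon\le4\pi(g_{i,s-1})+4\epsilon,$$
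so it holds for $s-1$.

Consequently $X_0\le\sum_i(\pi(g_{i,0})+8R\eta)$. Also $X_i\le y(g_{i,0}^1)+\eta\le g_{i,0}+2R\eta$ for $i\ge1$. Using $\pi(g)+(2\xi-1)g-\xi^2=-(g-\xi)^2$ and $10mR\eta=\delta$, we obtain
$$0\le\Phi_\xi(X)\le2\delta-\sum_i(g_{i,0}-\xi_i)^2.$$
Thus $|g_{i,0}-\xi_i|<1/(2N)$ for every $i$, which determines $\xi$. □

*Proof of Theorem 14.* Take adjacent $S,S'\in\mathcal F_0$ with $S\setminus S'=\{t_0,\dots,t_m\}$, and an integer weight $\omega$ of which they are the only maximizers. Clone $t_0$ into $t_0$ itself and one target $t_c$ for each constraint. All clones inherit the weight of $t_0$. There are $\Theta(m\ell)$ constraints.

*Schedules.* For each token $u$ there is a schedule $D_u=\{t_e:u\in V_e\}$, where $e$ ranges over the constraints and $0,\dots,m$. Every other target has a singleton schedule, and we add all subsets.

For $p\in\mathcal P$, put $X_e=Rp_{t_e}$. This vector is attainable: charge each schedule contained in some $D_u$ to one such token, and let $y(u)$ be $R$ times the probability charged to $u$. Conversely, for the mass $y$ of Lemma 15(a), let $p^\xi$ be the commitment that plays $D_u$ with probability $y(u)/R$.

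*Utilities.* In game $\xi$, the attacker's values are $w_t=W\omega_t-\phi_t$, where $W=4n_0CR/\delta+1$ and
$$\phi_{t_0}=\frac{X_0}{\delta}+1,\qquad \phi_{t_c}=\frac{m+C(X_c-\rho_c)}{\delta}+1,\qquad \phi_{t_i}=\frac{(2\xi_i-1)X_i-\xi_i^2}{\delta}\quad(1\le i\le m).$$
For all other targets, $\phi_t=p_t$. Each $\phi_t$ is a strictly increasing affine function of $p_t$ with integer coefficients, and $|\phi_t|\le2CR/\delta$ on $[0,1]$. For fixed $\mathcal F_0$, the utilities are $O(\ell^32^{4\ell})$, so they are admissible for large $L$. The defender has $U_c^d(t_1)=-1$ and $U_u^d(t_1)=-2$, and utility 0 on all other targets.

*Best responses.* An attack has at most $n_0$ targets. By the choice of $W$, every best response is therefore either $S'$ or a copy of $S$ that uses a clone with the smallest $\phi$. Which clones these are does not depend on $\xi$. The advantage of $S'$ over the best copy of $S$ is
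$$\Phi_\xi(X)/\delta-\sum_{t\in S'\setminus S}p_t.$$
By Lemma 15, $S'$ is the unique best response at $p^\xi$, and the regions $\mathcal P_{S'}$ of different games are disjoint. The defender gets 0 in $\mathcal P_{S'}$ and at most $-1$ outside it.

The volume assumption also holds. Starting from $p^\xi$, removing the coverage of $t_c$ makes the copy of $S$ with $t_c$ the unique best response. Removing the coverage of $t_0,\dots,t_m$ does the same for the copy with $t_0$. An attack that is the unique best response somewhere in $\mathcal P$ has a region of positive volume.

*Counting.* Fix the random choices of an algorithm that takes at most $r\le2^{mL/5}$ samples. Answer each sample with the best copies of $S$. The sampled points and the output meet the region $\mathcal P_{S'}$ of at most $r+1$ games. In every other game, these answers are the true ones and the output loses at least 1. For uniformly random $\xi$, the algorithm thus avoids this loss with probability at most $(r+1)/|\Xi|$. This is at most $1/2$, since $|\Xi|=2^{(\ell-1)m}\ge4\cdot2^{mL/5}$. □

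These games have exchange number at most $\kappa$, so Theorem 3 shows that their sample complexity is $2^{\Theta(\kappa L)}$. We also obtain the classification.

**Corollary 16.** *Let $\mathcal C$ be a class of attack families closed under cloning. Consider learning an optimal commitment, with probability at least $2/3$, in all security games whose attack family is in $\mathcal C$.*

*(a) $\mathrm{poly}(n,L)$ samples suffice if and only if every member of $\mathcal C$ is a generalized matroid. In that case $O(n(L+\log n))$ samples suffice.*

*(b) $\mathrm{poly}(n,2^L)$ samples suffice if and only if the exchange numbers in $\mathcal C$ are bounded.*

*Proof.* Sufficiency follows from Theorems 5 and 3. For necessity, apply Theorem 14 to one fixed member of $\mathcal C$ and let $L$ grow, so that $n=O(L)$. For (a), any member with $\kappa\ge2$ will do. For (b), a bound of $(n2^L)^c$ is contradicted by any member with $(\kappa-1)/5>c$. □

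The smallest hard example is an attacker who either stays home, or passes through one gate and then strikes one target. This is $\{\emptyset,\{\text{gate},t\}\}$ with $t$ cloned. It has only $n$ attacks, yet it requires $2^{\Omega(n)}$ samples for $L=\Theta(n)$. Removing either the gate or the option of staying home gives a generalized matroid.

Paths and perfect matchings in multigraphs are harder still. Two disjoint long routes, or one long even cycle, show that their exchange numbers are unbounded.

## Security Games without Subset Closure

The other feature used by SECURITY-SEARCH is that undiscovered targets can be left uncovered. This may be impossible when a patrol necessarily protects everything along its route. The same construction shows that the assumption cannot be dropped.

**Theorem 17.** *Suppose that schedules need not be closed under subsets. For all large $L$, there is a collection of single-target games with $n=\Theta(L)$, one resource, and schedules of size at most 7, such that any algorithm taking at most $2^{L/5}$ samples loses at least 1 with probability at least $1/2$ in one of them.*

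Here $\mathcal P$ need not be full-dimensional, so we do not impose the volume assumption. The hardness does not come from ties: each game has an optimal commitment with a unique best response.

*Proof.* Use the construction above with $m=1$. The targets are $t_0$, the $t_c$, and a new target $t_\star$. The schedules are exactly the sets $D_u$, with $t_1$ deleted and with $t_\star$ added to the schedule of the token $\bar g^1_{1,0}$.

Let $y(u)$ be $R$ times the probability of the schedule of $u$. Define $X_0$ and $X_c$ as before, and put
$$X_1=1-Rp_{t_\star}=1-y(\bar g^1_{1,0}).$$
Then $X$ is attainable. In game $\xi$, let $w_t=-\phi_t$ for $t\ne t_\star$, and let
$$w_{t_\star}=\frac{(2\xi-1)X_1-\xi^2}{\delta}.$$
This is strictly decreasing in $p_{t_\star}$, and the utilities are admissible for large $L$. The defender has utility 0 at $t_\star$, and $U_c^d=-1$, $U_u^d=-2$ at all other targets.

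The advantage of $t_\star$ over the best other target is $\Phi_\xi(X)/\delta$. By Lemma 15, $t_\star$ is the unique best response to some commitment, and its feasible regions in different games are disjoint. Outside its region, the best responses do not depend on $\xi$. The counting step of Theorem 14 completes the proof. □

## Conclusion

Among classes of attackers closed under cloning, security games can be learned with polynomially many samples exactly when the attacks form generalized matroids, and then nearly linearly many samples suffice. Beyond that boundary, the exchange number determines the exponent of the sample complexity up to a constant factor. Subset closure is needed even when only one target is attacked.

Two questions remain. One is the constant in the exponent $\Theta(\kappa L)$. The other is whether more attackers become learnable when every schedule covers a single target, since our lower bound uses schedules of size up to seven.

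## Appendix

### Proof of Lemma 2

Suppose that the sets are the bases of a matroid. Let $S,S'$ be the only maximizers of some weight, and let $j\in S\setminus S'$. Symmetric exchange between $\bar S$ and $\bar S'$ gives two bases with the same combined weight, so both are optimal. One of them is $\bar S-j+k$. Its set of targets is not $S$, so it is $S'$. Hence $S\setminus S'=\{j\}$, and $\kappa=1$.

Conversely, let $\kappa=1$. Take two of the sets, $B=S\cup Y$ and $B'=S'\cup Y'$, and an element $e\in B\setminus B'$. We must replace $e$ by an element of $B'\setminus B$.

Write $\chi_{S'}-\chi_S$ as a positive combination of edge directions at $\chi_S$. Each direction is nonpositive on $S$ and nonnegative elsewhere, so nothing cancels. Each direction used therefore deletes an element of $S\setminus S'$, adds an element of $S'\setminus S$, or does both.

Suppose that $e$ is a dummy. If $Y'\not\subseteq Y$, replace it by a dummy in $Y'\setminus Y$. Otherwise $|S'|>|S|$, so some direction used only adds a target $k$, and we replace $e$ by $k$.

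Suppose that $e$ is a target. Some direction used deletes $e$. If it also adds a target, we are done, so assume that $S-e\in\mathcal F$. If $Y'\not\subseteq Y$, replace $e$ by a dummy in $Y'\setminus Y$.

Otherwise $|S'|\ge|S|$. Since one direction used only deletes, another only adds some target $k$. The attacks that agree with $S$ outside $\{e,k\}$ span a face containing $S-e$, $S$ and $S+k$. If $S-e+k\notin\mathcal F$, this face is a triangle, so $S+k$ and $S-e$ are adjacent. That contradicts $\kappa=1$. Hence we can replace $e$ by $k$. □
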